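# Set Membership Estimation of Linear Systems under Measurement Noise: Sharp Convergence Rates for General Convex Noise Sets

Claude

*Autonomous unpublished manuscript*

Abstract— **Set membership estimation (SME) can shrink the uncertainty set of a linear system at rate $1/T$ when the state is measured exactly. This paper determines what happens when $n$ states are observed through $p$ noisy outputs. Let $k=\lfloor n/p\rfloor+1$. For noise with bounded densities on arbitrary convex sets, almost every system, and every input policy with bounded trajectories, we prove that the exact membership set still contains a ball of radius $T^{-2/(k(n+2))}$, up to a logarithmic factor. This limit applies to every uncertainty set with a worst-case guarantee. When $p$ divides $n$, we prove matching upper bounds, for all parameters if $p=n$ and for the input matrix otherwise. Ellipsoidal noise sets attain the rate above, polytopes give exactly $T^{-1/(kn+1)}$, and all other shapes lie in between. Finally, we show that accepting a small risk removes the dimension from the exponent. With full-state sensors of accuracy $\sigma$, a randomized refinement of SME attains $\sqrt{\sigma/T}+1/T$, which is minimax optimal up to logarithms.**

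## I. Introduction

Robust adaptive control requires an uncertainty set that contains the unknown parameters $(A^*,B^*)$ of a system

$$x_{t+1}=A^*x_t+B^*u_t+w_t,\qquad y_t=Cx_t+v_t. \tag{1}$$

When the disturbance $w_t$ and the measurement noise $v_t$ lie in known bounded sets, set membership estimation (SME) provides such a set by retaining every parameter that can explain the data. Two lines of literature are relevant here.

1) *Convergence rates with exact state measurements.* Rates for regression were obtained in [4], [5], and convergence for dynamical systems in [6]. For box-shaped disturbances, [2] proved the rate $\tilde O(1/T)$, and [3] showed that it is optimal and that least squares does not attain it. Xu and Li [1] treated general convex sets through the probabilities of thin slices near the boundary. They obtained $\tilde O(1/T)$ for polytopes. For the Euclidean ball they obtained a dimension-dependent exponent, which they suspected to be an artifact of the proof. Recent extensions cover bilinear and analytic systems [7], [8].

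2) *Algorithms with noisy measurements.* Here the membership set is nonconvex. The literature has concentrated on approximating it [9], [10] and on designing controllers that are valid throughout it [11], [12].

The applications that motivate the first line usually belong to the second. In a distribution grid, for example, meters have finite accuracy and are installed at only some of the buses. To our knowledge, no convergence rate has been published for the exact membership set of (1). The closest results are probabilistic upper bounds for regression with both disturbances and bounded parameter variations [13], and lower bounds for FIR models under adversarial noise [14]. Meanwhile, statistical estimators attain $\tilde O(T^{-1/2})$ under measurement noise [15], [16].

It is therefore important to know whether the advantage of SME survives measurement noise, and how the answer depends on the shapes of the noise sets.

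**Our contributions.** We show that the advantage is lost for every convex shape. For almost every system with $n$ states and $p$ outputs, SME needs about $\delta^{-\kappa}$ samples to reach accuracy $\delta$, with $\kappa$ of order $n^2/p$. When $p$ divides $n$, we identify the best and worst shapes and their exact exponents $\kappa$:

| Outputs | Ellipsoids (best) | Polytopes (worst) |
|---|---|---|
| $p=n$ | $n+2$ | $2n+1$ |
| $p$ divides $n$ | $(n/p+1)(n+2)/2$ | $n^2/p+n+1$ |
| $p=1$ | $(n+1)(n+2)/2$ | $n^2+n+1$ |

The lower bounds concern the exact membership set under arbitrary bounded inputs, so neither tighter relaxations nor experiment design can overcome them. For full-state sensors, we also determine the minimax rate of uncertainty sets that may fail with small probability, and we attain it by refining SME.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathbb B_\delta(\theta)$ for the closed Frobenius ball. Diameters are taken in $\|\cdot\|$. A convex body is a compact convex set with nonempty interior. Positive constants $c,K$ may change from line to line. They may depend on the dimensions, the system, the noise sets and the constants in the assumptions, but never on $T$, $\delta$ or $\epsilon$. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ if also $b\lesssim a$. "Almost every" refers to Lebesgue measure.

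## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider (1) with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^p$, where $1\le p\le n$ and $n_u\ge1$. The matrix $C$ is known and has full row rank. The noises lie in known convex bodies $\mathbb W\subset\mathbb R^n$ and $\mathbb V\subset\mathbb R^p$. Write $\theta^*=(A^*\ B^*)$ and $z_t=(x_t^\top\ u_t^\top)^\top$.

The **exact membership set** $\Theta_T$ consists of all $\theta=(A\ B)$ for which there exist $\hat x_0,\dots,\hat x_T$ with

$$\hat x_{t+1}-A\hat x_t-Bu_t\in\mathbb W\quad(0\le t<T),\qquad y_t-C\hat x_t\in\mathbb V\quad(0\le t\le T). \tag{2}$$

Every $\theta\in\Theta_T$ reproduces the data for some initial state and admissible noise. Hence any uncertainty set guaranteed to contain the true parameter, for all initial states and admissible noises, must contain $\Theta_T$.

For $p<n$, the pair $(A,B)$ is subject to the usual ambiguity of state coordinates. To separate this issue from the convergence rate, we also consider

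$$\Theta_T^B:=\{B:(A^*\ B)\in\Theta_T\},$$

the membership set of a user who already knows $A^*$.

### B. Preliminaries on Slices

**Definition 1** (gap). *For a convex body $\mathbb K$ and $x\in\mathbb K$, let $g_{\mathbb K}(x;\lambda):=\max_{x'\in\mathbb K}\lambda^\top(x'-x)$.*

For unit $\lambda$, the set $\{x\in\mathbb K:g_{\mathbb K}(x;\lambda)\le\epsilon\}$ is an $\epsilon$-slice in the sense of [1]. As a function of $\lambda$, the gap is nonnegative, positively homogeneous, subadditive and Lipschitz. We will use two standard facts:

$$|\lambda|\operatorname{dist}(x,\partial\mathbb K)\le g_{\mathbb K}(x;\lambda),\qquad \operatorname{vol}\{x\in\mathbb K:\operatorname{dist}(x,\partial\mathbb K)\le\eta\}\le\eta\operatorname{area}(\partial\mathbb K). \tag{3}$$

The second follows from the coarea formula, since surface area is monotone under inclusion of convex bodies.

### C. Assumptions

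**Assumption 1** (noise). *The sequences $\{w_t\}$ and $\{v_t\}$ are i.i.d. and mutually independent. Their densities are bounded above and below by positive constants on $\mathbb W$ and $\mathbb V$.*

This covers uniform and truncated Gaussian noise. Theorem 1 uses only the upper bounds on the densities.

We call $a_w$ a **slice exponent** if $\mathbb P(g_{\mathbb W}(w_t;\lambda)\le\epsilon)\gtrsim\epsilon^{a_w}$ for all unit $\lambda$ and $\epsilon\le1$, and define $a_v$ likewise. One may always take $(a_w,a_v)=(n,p)$, because an $\epsilon$-slice contains a copy of the body scaled by $c\epsilon$. For ellipsoids one may take $(a_w,a_v)=(\frac{n+1}2,\frac{p+1}2)$.

**Assumption 2** (bounded trajectory). *There is $b_z\ge1$ with $|z_t|\le b_z$ almost surely for all $t$.*

**Assumption 3** (random experiment). *$A^*$ is Schur stable and $x_0$ is deterministic. The inputs are i.i.d., symmetric and independent of the noises, with $|u_t|\le b_u$ and positive definite covariance.*

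Assumption 3 implies Assumption 2. Set

$$k:=\lfloor n/p\rfloor+1,\qquad \kappa_{\rm ell}:=\frac{k(n+2)}2,\qquad \kappa_{\rm poly}:=kn+1,\qquad L:=2kn.$$

Notice that $3\le\kappa_{\rm ell}\le\kappa_{\rm poly}$.

**Definition 2** (regular pair). *$(A,C)$ is regular if, for every nonempty $J\subseteq\{0,\dots,2L\}$ with $|J|\le k$, the matrix obtained by stacking $CA^j$, $j\in J$, has rank $\min(|J|p,n)$.*

For $p=n$, regularity means that $A$ and $C$ are invertible.

**Proposition 1.** *The regular pairs form an open set of full measure.*

The proof is in Appendix B.

## III. Theoretical Derivation & Analysis

### A. The Main Theorems

**Theorem 1** (lower bounds). *Under Assumptions 1 and 2, the following hold for all $T\ge1$ and $0<\delta\le1/2$.*

*a) For arbitrary convex bodies $\mathbb W,\mathbb V$ and almost every $(A^*,C)$,*

$$\mathbb P\big(\mathbb B_\delta(\theta^*)\not\subseteq\Theta_T\big)\lesssim T\delta^{\kappa_{\rm ell}}\log^2(1/\delta).$$

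*b) If $\mathbb W,\mathbb V$ are ellipsoids, this probability is $\lesssim T\delta^{\kappa_{\rm ell}}$ for every regular $(A^*,C)$.*

*c) If $\mathbb W,\mathbb V$ are polytopes, it is $\lesssim T\delta^{\kappa_{\rm poly}}$ for almost every $(A^*,C)$.*

*The exceptional null sets depend neither on $B^*$ nor on how the inputs are chosen.*

Since a whole ball survives, the theorem also bounds $\operatorname{diam}(\Theta_T^B)$ from below. Regular pairs are observable, so the Markov parameters $CA^jB$ remain uncertain to the same order.

**Theorem 2** (upper bounds). *Let Assumptions 1 and 3 hold, let $(A^*,C)$ be regular, and put $\kappa=1+\lceil n/p\rceil(a_w+a_v)$. For $0<\delta\le1$,*

$$\mathbb P\big(\operatorname{diam}(\Theta_T^B)>\delta\big)\le K\exp(-cT\delta^\kappa).$$

*If $p=n$, the same bound holds for $\operatorname{diam}(\Theta_T)$.*

Theorem 1 is proved in Section IV, and Theorem 2 in Appendix D.

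When $p$ divides $n$, the slice exponents of ellipsoids give $\kappa=\kappa_{\rm ell}$ in Theorem 2, and the general slice exponents give $\kappa=\kappa_{\rm poly}$. The two theorems then match.

**Corollary 1** (exact rates). *Let $p$ divide $n$ and let Assumptions 1 and 3 hold. Put $D_T=\operatorname{diam}(\Theta_T)$ if $p=n$, and $D_T=\operatorname{diam}(\Theta_T^B)$ otherwise. Fix $\alpha\in(0,1)$. For almost every $(A^*,C)$ with $A^*$ stable and each large $T$, with probability at least $1-\alpha$,*

$$(T\log^2T)^{-1/\kappa_{\rm ell}}\lesssim D_T\lesssim T^{-1/\kappa_{\rm poly}}.$$

*In the same sense, $D_T\asymp T^{-1/\kappa_{\rm ell}}$ for ellipsoids and $D_T\asymp T^{-1/\kappa_{\rm poly}}$ for polytopes. The constants depend on $\alpha$.*

**Example 1.** Take $n=10$, as in the experiments of [1]. With ten noisy outputs, the rate is $T^{-1/12}$ for ellipsoids and $T^{-1/21}$ for polytopes. With one output, the rates are $T^{-1/66}$ and $T^{-1/111}$, even if $A^*$ is known.

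### B. Discussion: How the Shapes Influence the Rates

With exact states, one disturbance near $\partial\mathbb W$ can reject a wrong parameter. With noisy outputs, the unknown states must first be eliminated through a parity relation, as in fault detection [19]. Such a relation involves at least $k-1$ disturbances and $k$ measurement errors. All of them must fall in thin slices, and the directions of these slices must agree with the dynamics.

A curved boundary tolerates an error of $\sqrt\epsilon$ in direction. The facet normals of polytopes generically fail to line up, which forces the noise toward faces of low dimension. This is why polytopes, which have the better bound in [1], are the worst case here.

The choice $C=I$ is not generic, because the facets of $\mathbb W$ and $\mathbb V$ can then be aligned. Alignment helps, but the exponent still grows linearly in $n$.

**Proposition 2** (aligned sensors). *Let $C=I$. For arbitrary $\mathbb W,\mathbb V$ and almost every $A^*$, Theorem 1a holds with exponent $(n+5)/2$. This exponent is sharp: if $\mathbb W$ is an axis-aligned box and $\mathbb V$ is the Minkowski sum of an axis-aligned box and a ball, then Theorem 2 holds with $\kappa=(n+5)/2$.*

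The proof is in Appendix E.

### C. Recovering Fast Rates by Accepting a Small Risk

Let $C=I$ and $\mathbb V=\sigma\mathbb V_0$, where $0<\sigma\le1$ and $\mathbb V_0$ is a fixed convex body in the unit ball. Let $\mathbb W_h$ be $\mathbb W$ scaled by $1-h$ about a fixed interior point, and let $\Pi_h$ be the Euclidean projection onto it. Define

$$\psi(r):=r-\Pi_h(r),\qquad r_t(\theta):=y_{t+1}-Ay_t-Bu_t.$$

For a risk level $\alpha\in(0,1/2]$, let $\hat\Theta_T$ consist of those $\theta\in\Theta_T$ that satisfy, for $j=0,\dots,n$,

$$\Big\|\sum_{t=n}^{T-1}\psi(r_t(\theta))u_{t-j}^\top\Big\|^2\le2b_u^2\log\frac{2(n+1)}\alpha\,\sum_{t=n}^{T-1}|\psi(r_t(\theta))|^2. \tag{4}$$

Correlating residuals with instruments to obtain finite-sample confidence sets is an established idea [17], [18]. The new ingredient is $\psi$, which discards all residuals except those near the boundary.

**Theorem 3.** *Let Assumption 3 hold, let $T\ge2$, and put $\omega=\log(T/\alpha)$. The constants below do not depend on $\sigma$ or $\alpha$.*

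*a) For every $h\in(0,1)$ and all noise sequences in $\mathbb W,\mathbb V$ that are independent of the inputs, $\mathbb P(\theta^*\in\hat\Theta_T)\ge1-\alpha$.*

*b) Let Assumption 1 hold and let $(A^*,B^*)$ be controllable. There are $K_0,c_0>0$ such that, if $h=K_0(\sigma+\omega/T)\le c_0$, then with probability at least $1-\alpha$,*

$$\operatorname{diam}(\hat\Theta_T)\lesssim\sqrt{\sigma\omega/T}+\omega/T.$$

*c) Let both noises be uniform and let $A^*$ be invertible. Any set estimator with coverage at least $0.9$ for every input matrix has, with probability at least $1/2$, diameter $\gtrsim\sqrt{\sigma/(T\log T)}+1/T$.*

The proof is in Appendix F. Up to logarithms, the rate $1/T$ thus persists until $T\approx1/\sigma$. Afterwards, the disturbance boundary still improves on $T^{-1/2}$ by the factor $\sqrt\sigma$.

## IV. Proof of Theorem 1

The constraints (2) couple all times, so rejecting a parameter may involve the whole trajectory. We first show that every rejection forces a rare event in a short time window, and then bound the probability of that event. The four lemmas below are proved in Appendices A–C.

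**Lemma 1** (duality). *Let $\theta=(A\ B)=\theta^*+\gamma$. Then $\theta\notin\Theta_T$ if and only if there are $\lambda_0,\dots,\lambda_{T-1}\in\mathbb R^n$ and $\mu_0,\dots,\mu_T\in\mathbb R^p$ such that, with $\lambda_{-1}=\lambda_T=0$,*

$$\lambda_{t-1}=A^\top\lambda_t+C^\top\mu_t\qquad(0\le t\le T), \tag{5}$$

$$\sum_t g_{\mathbb W}(w_t;\lambda_t)+\sum_t g_{\mathbb V}(v_t;\mu_t)<-\sum_t\lambda_t^\top\gamma z_t. \tag{6}$$

Write $G=(A^{*\top}\ C^\top)$, let $0<\epsilon<1$, and put $s=\sqrt\epsilon$. Fix a large constant $K_1$.

**Definition 3.** *A **dual path** of length $\ell$ is a tuple $(\lambda_0,\dots,\lambda_{\ell-1},\mu_0,\dots,\mu_\ell)$ whose entries have norm at most $K_1$, with $\max_t|\lambda_t|\ge1/2$ and*

$$|\lambda_{t-1}-A^{*\top}\lambda_t-C^\top\mu_t|\le K_1s\qquad(0\le t\le\ell), \tag{7}$$

*where $\lambda_{-1}=\lambda_\ell=0$. It is a **witness** if, in addition, $|\lambda_{\ell-1}|\ge s/2$ and all gaps $g_{\mathbb W}(w_t;\lambda_t)$ and $g_{\mathbb V}(v_t;\mu_t)$ are at most $\epsilon$.*

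Partition the space of tuples into grid cubes of side $s$. Each is a product of one cube per entry. Let $Z_\ell$ be the number of cubes that contain a witness. Notice that $Z_\ell$ involves neither $B^*$ nor the inputs.

**Lemma 2** (localization). *If $\epsilon=3(2L+1)b_z\delta<1$, then*

$$\mathbb P\big(\mathbb B_\delta(\theta^*)\not\subseteq\Theta_T\big)\lesssim T\Big(\epsilon^{\kappa_{\rm poly}}+\sum_{\ell=1}^{2L-1}\min\{\mathbb P(Z_\ell>0),\ s\,\mathbb EZ_\ell\}\Big). \tag{8}$$

*The constant $K_1$ can be chosen locally uniformly in $G$, and independently of $b_z$.*

**Lemma 3** (structure of dual paths). *Every regular $G_0$ has a bounded open neighborhood $\mathcal G$ and a constant $c>0$ such that the following hold for $s\le c$ and $\ell<2L$.*

*a) For $G\in\mathcal G$, every dual path has at least $k-1$ entries $\lambda_t$ and at least $k$ entries $\mu_t$ of norm at least $c$.*

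*b) For each cube, the set of $G\in\mathcal G$ for which that cube contains a dual path has measure $\lesssim s^{kn}$.*

The next lemma controls the slices of an arbitrary convex body on average over directions.

**Lemma 4** (mean slice bound). *Let $x$ have a bounded density on a convex body $\mathbb K\subset\mathbb R^d$, and fix $c>0$. For a grid cube $Q\subset\mathbb R^d$ of side $s$, let $P_Q$ be the probability that $g_{\mathbb K}(x;\lambda)\le s^2$ for some $\lambda\in Q$ with $|\lambda|\le K_1$. Define $P'_Q$ by also requiring $|\lambda|\ge c$. Then*

$$\sum_QP_Q\lesssim1,\qquad\sum_QP'_Q\lesssim s.$$

*If $\mathbb K$ is an ellipsoid, then also $P'_Q\lesssim s^{d+1}$ for every $Q$.*

It suffices to prove Theorem 1 for small $\delta$. Fix $\ell<2L$ and a neighborhood $\mathcal G$ from Lemma 3. By Proposition 1, countably many such neighborhoods cover almost every $G$.

In each witness, designate $k-1$ entries $\lambda_t$ and $k$ entries $\mu_t$ of norm at least $c$, and call them *large*. There are finitely many choices for their positions, so we may treat the positions as fixed.

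*a) Arbitrary bodies.* Different entries of a witness are paired with independent noise vectors. By Lemma 4, the expected number of cubes compatible with the norm and gap conditions is therefore $\lesssim s^{2k-1}$. These conditions do not involve $G$. By Lemma 3b and Fubini's theorem,

$$\int_{\mathcal G}s\,\mathbb EZ_\ell\,dG\lesssim s\cdot s^{2k-1}\cdot s^{kn}=\epsilon^{\kappa_{\rm ell}}.$$

Let $F_j(G)$ be the value of $s\,\mathbb EZ_\ell$ at $\epsilon=2^{-j}$. Then $\sum_jj^{-2}2^{j\kappa_{\rm ell}}F_j$ is integrable on $\mathcal G$, hence finite almost everywhere. Thus $F_j(G)\lesssim j^22^{-j\kappa_{\rm ell}}$ for almost every $G$. Insert this in (8). Since the left side of (8) is nondecreasing in $\delta$, the dyadic values suffice.

*b) Ellipsoids.* We bound $\mathbb EZ_\ell$ for fixed regular $G$. First sum over the cubes of the entries $\mu_t$ that are not large. By Lemma 4, this contributes a factor $O(1)$.

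Iterating (7) gives

$$\Big|\sum_t(A^{*\top})^tC^\top\mu_t\Big|\lesssim s.$$

By regularity, the $k$ large entries $\mu_t$ therefore lie within $O(s)$ of an affine subspace of dimension $kp-n$, determined by the cubes already chosen. This leaves $O(s^{n-kp})$ choices for their cubes. Given the cubes of all the $\mu_t$, (7) leaves $O(1)$ choices for the cubes of the $\lambda_t$.

Applying the last part of Lemma 4 to the large entries, we obtain

$$s\,\mathbb EZ_\ell\lesssim s\cdot s^{n-kp}\cdot s^{k(p+1)}\cdot s^{(k-1)(n+1)}=s^{k(n+2)}=\epsilon^{\kappa_{\rm ell}}.$$

*c) Polytopes.* For a polytope $\{x:a_i^\top x\le b_i\ \forall i\}$, a basic optimal solution of the dual linear program gives

$$\lambda=\sum_i\pi_ia_i,\qquad g(x;\lambda)=\sum_i\pi_i(b_i-a_i^\top x),\qquad\pi_i\ge0, \tag{9}$$

where the $a_i$ with $\pi_i>0$ are linearly independent. In particular, $\pi_i\lesssim|\lambda|$.

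Call a tuple *exact* if the left side of (7) vanishes for every $t$. We claim that, for almost every $G\in\mathcal G$, no exact tuple with $\lambda\ne0$ can be expressed using at most $kn$ facet normals in total, counted entry by entry.

Indeed, tuples that can be so expressed lie in finitely many subspaces of dimension at most $kn$, which do not depend on $G$. After normalizing to $\max_t|\lambda_t|=1$, an exact tuple is a dual path for every $s$. Within each subspace, the normalized tuples with entries bounded by $K_1$ lie on the boundary of a bounded convex set, so they meet $O(s^{1-kn})$ cubes. By Lemma 3b, the exceptional $G$ have outer measure $O(s)$. Letting $s\to0$ proves the claim.

Fix a nonexceptional $G$, and expand every entry of a witness as in (9). There is $c'>0$ such that, for small $s$, at least $kn+1$ of the coefficients are at least $c'$. Otherwise, a convergent subsequence with $s,c'\to0$ would contradict the claim.

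Each such coefficient forces $0\le b_i-a_i^\top x\le\epsilon/c'$ for the corresponding noise vector $x$. Constraints on the same noise vector have linearly independent normals, and the densities are bounded. Summing over the finitely many choices of constraints gives $\mathbb P(Z_\ell>0)\lesssim\epsilon^{kn+1}$. Now apply (8). ∎

## V. Conclusions and Future Directions

Under measurement noise with a bounded density, uncertainty sets with worst-case guarantees suffer a curse of dimensionality for every convex shape. For full-state sensors, accepting a small risk removes it and preserves a substantial gain from the disturbance bound.

The following questions remain open: 1) the exact exponent when $p$ does not divide $n$, where our bounds give only its order $n^2/p$; 2) upper bounds for unknown $A^*$ when $p<n$; 3) the rates for sparse or otherwise nongeneric systems; 4) the dependence of the constants on the dimension; and 5) an efficient implementation of (4), together with its extension to $p<n$.

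## Appendix

### A. Proofs of Lemmas 1 & 2

*a) Lemma 1.* Substitute $\hat x_t=x_t+e_t$ in (2). Then $\theta\in\Theta_T$ if and only if the affine space

$$\big\{\big((w_t-\gamma z_t+e_{t+1}-Ae_t)_{t<T},\ (v_t-Ce_t)_{t\le T}\big):e_0,\dots,e_T\in\mathbb R^n\big\}$$

meets the compact convex set $\mathbb W^T\times\mathbb V^{T+1}$. The two sets are disjoint if and only if some linear functional $(\lambda,\mu)$ is constant on the affine space, with a value exceeding its maximum over the compact set. Constancy is (5), and the strict inequality is (6). ∎

*b) Lemma 2.* Suppose that $\theta^*+\gamma\notin\Theta_T$ with $\|\gamma\|\le\delta$. Take $(\lambda,\mu)$ from Lemma 1 and extend it by zero to all $t\in\mathbb Z$. Extend the noises to two-sided i.i.d. sequences. Let $g_t$ be the sum of the two gaps at time $t$. By (6),

$$\sum_tg_t<b_z\delta\sum_t|\lambda_t|.$$

Call $\tau$ a *peak* if $\lambda_\tau\ne0$ and $|\lambda_t|\le2^{|t-\tau|}|\lambda_\tau|$ for all $t$. For any $t$, a maximizer $\tau$ of $2^{-|t-\tau|}|\lambda_\tau|$ is a peak by the triangle inequality, and it satisfies $|\lambda_t|\le2^{-|t-\tau|}|\lambda_\tau|$. Hence $\sum_t|\lambda_t|\le3\sum_{\tau\text{ peak}}|\lambda_\tau|$, and

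$$\sum_{\tau\text{ peak}}\ \sum_{|t-\tau|\le L}g_t\le(2L+1)\sum_tg_t\le\epsilon\sum_{\tau\text{ peak}}|\lambda_\tau|.$$

Some peak $\tau\in\{0,\dots,T-1\}$ therefore has $\sum_{|t-\tau|\le L}g_t\le\epsilon|\lambda_\tau|$. Rescale so that $|\lambda_\tau|=1$. For $|t-\tau|\le L$, all gaps are now at most $\epsilon$, and $|\lambda_t|,|\lambda_{t-1}|\le2^{L+1}$. Since $C^\top$ is injective, (5) also gives $|\mu_t|\le K_1$. There are two cases.

Suppose first that $|\lambda_t|>s$ at all $L$ times immediately after $\tau$, or at all $L$ times immediately before it. By (3), $w_\tau$ is within $\epsilon$ of $\partial\mathbb W$, and $L$ other specified disturbances are within $s$ of it. For fixed $\tau$, this has probability $\lesssim\epsilon s^L=\epsilon^{\kappa_{\rm poly}}$.

Otherwise, the maximal interval around $\tau$ on which $|\lambda_t|>s$ lies strictly inside the window and has length $\ell<2L$. Replace the two neighboring $\lambda_t$ by zero, and replace $A$ by $A^*$. This changes (5) by $O(s+\delta)=O(s)$, so after a time shift we obtain a witness.

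All multiples of this witness by factors in $[1/2,1]$ are also witnesses. They form a segment of length at least $1/2$, so the shifted $Z_\ell$ is at least $c/s$. By Markov's inequality, this event has probability $\lesssim\min\{\mathbb P(Z_\ell>0),s\,\mathbb EZ_\ell\}$. A union bound over $\ell$ and the $O(T)$ shifts proves (8). ∎

### B. Proofs of Proposition 1 & Lemma 3

*a) Proposition 1.* Each rank condition says that some minor, which is a polynomial in $(A,C)$, is nonzero. It therefore suffices to exhibit one regular pair.

Let $A$ be the leading $n\times n$ block of $\operatorname{diag}(1,\dots,k)\otimes I_p$, and let $C$ consist of the first $n$ columns of $(1,\dots,1)\otimes I_p$. The stacked matrix consists of the first $n$ columns of $(a^j)_{j\in J,\,1\le a\le k}\otimes I_p$. It has the required rank, because square generalized Vandermonde matrices with distinct positive nodes are invertible. ∎

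*b) Lemma 3.* For a dual path, let $X$ be the matrix with columns $(\lambda_t^\top\ \mu_t^\top)^\top$, and let $Y$ be the matrix with columns $\lambda_{t-1}$, for $0\le t\le\ell$. Then (7) gives $\|GX-Y\|\lesssim s$.

First suppose that $G_0X=Y$ and $\lambda\ne0$, and write $G_0=(M\ C^\top)$. Then

$$\lambda_{t-1}=\sum_{j\ge t}M^{j-t}C^\top\mu_j,\qquad\text{and in particular}\qquad\sum_jM^jC^\top\mu_j=0.$$

Since $\mu\ne0$ and $(k-1)p\le n$, regularity forces at least $k$ of the $\mu_j$ to be nonzero.

Let $j\ge k-1$ be the last index with $\mu_j\neq0$. For $1\le i\le k-1$, the vector $\lambda_{j-i}$ equals $M^{i-1}C^\top\mu_j$ plus an element of the range of $(C^\top,\dots,M^{i-2}C^\top)$. Since $(C^\top,\dots,M^{k-2}C^\top)$ is injective, these $k-1$ vectors are linearly independent. Moreover $\lambda_j=0$ and $\mu_j\ne0$. Hence the columns $j-k+1,\dots,j$ of $X$ are independent, and $\operatorname{rank}X\ge k$.

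The tuples with entries bounded by $K_1$ and $\max_t|\lambda_t|\ge1/2$ form a compact set. Any limit of dual paths with $G\to G_0$ and $s\to0$ is of the kind just considered. Thus, for small $\mathcal G$ and $s$, part a) holds and the $k$th singular value of $X$ is at least $c$.

For part b), suppose that the cube contains a dual path for some element of $\mathcal G$, and fix its matrices $X,Y$. Every $G\in\mathcal G$ for which the cube contains a dual path then satisfies $\|GX-Y\|\lesssim s$. This confines each of the $n$ rows of $G$ to within $O(s)$ of an affine subspace of codimension $k$. Since $\mathcal G$ is bounded, the measure is $O(s^{kn})$. ∎

### C. Proof of Lemma 4

The proof uses Minty's change of variables $(x,\lambda)\mapsto x+\lambda$ [20]. Let $\Pi$ be the Euclidean projection onto $\mathbb K$. If $g_{\mathbb K}(x;\lambda)\le s^2$, the variational inequality for $\Pi$ gives

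$$|x-\Pi(x+\lambda)|^2\le\lambda^\top(\Pi(x+\lambda)-x)\le s^2.$$

Since $\Pi$ is nonexpansive, every $\lambda'$ in the same cube as $\lambda$ satisfies $|x-\Pi(x+\lambda')|\lesssim s$.

Now $s^d\sum_QP_Q$ is at most a constant times the volume of the set of such pairs $(x,\lambda')$. Substitute $\xi=x+\lambda'$. Then $\xi$ ranges over a bounded set, and for fixed $\xi$ the point $x$ lies in a ball of radius $O(s)$ about $\Pi(\xi)$. The volume is $O(s^d)$, which proves the first bound.

If also $|\lambda|\ge c$, then $x$ is within $s^2/c$ of $\partial\mathbb K$. Apply (3) to the intersection of $\mathbb K$ with the ball. It shows that the admissible $x$ have volume $O(s^{d-1}\cdot s^2)$, which proves the second bound.

For an ellipsoid, $x$ is within $O(s)$ of the point of $\mathbb K$ that maximizes $\lambda^\top x'$. This point is a Lipschitz function of $\lambda$ on $\{|\lambda|\ge c\}$. For fixed $Q$, the admissible $x$ thus lie in one ball of radius $O(s)$ and within $O(s^2)$ of $\partial\mathbb K$. Hence $P'_Q\lesssim s^{d+1}$. ∎

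### D. Proof of Theorem 2

**Lemma 5.** *Let $x$ have a density bounded below on a convex body $\mathbb K$. For every unit vector $e$ and every $\epsilon\le1$, with probability $\gtrsim\epsilon$ there is a unit vector $\lambda=\lambda(x)$ with $g_{\mathbb K}(x;\lambda)\le\epsilon$ and $\lambda^\top e\ge c$.*

*Proof.* Choose the origin so that $\mathbb K$ lies between the centered balls of radii $r_0$ and $R_0\geq1$. An outer unit normal $\lambda$ at $b\in\partial\mathbb K$ satisfies $\lambda^\top b\ge r_0$. Hence

$$\lambda^\top e\ge\frac{r_0}{2R_0}\qquad\text{whenever}\qquad\Big|\frac b{|b|}-e\Big|\le\frac{r_0}{2R_0}. \tag{10}$$

The points $(1-\eta)b$, with such $b$ and $0\le\eta\le\epsilon/R_0$, fill a volume $\gtrsim\epsilon$. Their gap is $\eta\lambda^\top b\le\epsilon$. ∎

*a) Known $A^*$.* Let $m=\lceil n/p\rceil$ and $M=A^{*\top}$. Given $\mu\in\mathbb R^p$, set $\mu_m=\mu$. By regularity, we can choose $\mu_0,\dots,\mu_{m-1}$ linearly in $\mu$ so that $\sum_{j=0}^mM^jC^\top\mu_j=0$. The vectors

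$$\lambda_{j-1}=\sum_{i\ge j}M^{i-j}C^\top\mu_i=:\Lambda_{j-1}\mu\qquad(1\le j\le m),$$

extended by zero, solve (5). By the triangular structure used in Appendix B, the ranges of $\Lambda_0,\dots,\Lambda_{m-1}$ span $\mathbb R^n$.

For $\gamma=(0\ \Delta)$ with $\|\Delta\|=\delta/2$, the right side of (6) equals $-\mu^\top f$, where $f=\sum_j\Lambda_j^\top\Delta u_j$. We have $|f|\lesssim\delta$ and $\mathbb E|f|^2\gtrsim\delta^2$. Hence $|f|\ge c\delta$ with probability at least $c$.

Condition on such inputs. By Lemma 5 with $e=-f/|f|$, with probability $\gtrsim\epsilon$ there is a unit vector $\mu=\mu(v_m)$ with

$$g_{\mathbb V}(v_m;\mu)\le\epsilon,\qquad-\mu^\top f\ge c_1\delta.$$

Given $v_m$, the other $2m$ gaps are all at most $\epsilon$ with probability $\gtrsim\epsilon^{m(a_w+a_v)}$.

Take $\epsilon=c_1\delta/(4m+2)$. With probability $\gtrsim\delta^\kappa$, inequality (6) then holds with margin $c_1\delta/2$. It consequently holds for every $\Delta'$ within $c\delta$ of $\Delta$, and for all larger multiples of such $\Delta'$.

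The trajectory contains $\lfloor(T+1)/(m+1)\rfloor$ independent blocks of this kind. A union bound over a $c\delta$-net of the sphere $\|\Delta\|=\delta/2$, which has $O(1)$ points, proves the claim.

*b) Unknown $A^*$ and $p=n$.* Now $m=1$. For a candidate $A$ and an odd time $t$, take

$$\mu_{t+1}=\mu,\qquad\lambda_t=C^\top\mu,\qquad\mu_t=-C^{-\top}A^\top C^\top\mu,\qquad f=C\gamma z_t.$$

The variables $w_{t-1},u_t,w_t,v_t,v_{t+1}$ are independent of the earlier blocks and of $z_{t-1}$. Conditionally on that past, $z_t$ is bounded and has covariance $\succeq cI$. Therefore

$$|\gamma z_t|\ge c\|\gamma\|\quad\text{with conditional probability at least }c. \tag{11}$$

Fix $R\ge1$ and let $\|\gamma\|\le R$. For fixed $\mu$, both sides of (6) are Lipschitz in $\gamma$. By the argument in a), each odd $t$ excludes the ball of radius $c\|\gamma\|$ about $\gamma$ with conditional probability $\gtrsim\|\gamma\|^\kappa$.

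Each dyadic shell is covered by $O(1)$ such balls. The probability that some $\gamma$ with $\delta/2\le\|\gamma\|\le R$ survives is thus at most

$$K\sum_{j\ge0}\exp(-cT2^{j\kappa}\delta^\kappa).$$

This is $\lesssim\exp(-cT\delta^\kappa)$ when $T\delta^\kappa\ge1$, and the theorem is trivial otherwise.

For $\|\gamma\|\ge R$, write $\bar\gamma=\gamma/\|\gamma\|=(\bar\gamma_A\ \bar\gamma_B)$. By subadditivity of the gap, (6) follows from

$$K/R+g_{\mathbb V}(v_t;-C^{-\top}\bar\gamma_A^\top C^\top\mu)<-\mu^\top C\bar\gamma z_t.$$

Take $\mu=-f/|f|$. For a sufficiently large fixed $R$, (11) and the slice bound for $v_t$ show that this holds with a constant margin and constant conditional probability. One finite net of directions $\bar\gamma$ then excludes all $\|\gamma\|\ge R$, except with probability $Ke^{-cT}$. ∎

### E. Proof of Proposition 2

We modify the proof of Theorem 1a, with $k=2$ and only $A^*$ varying. Some $\lambda_t$ has norm at least $1/2$. By (7), the matrices $A^*$ compatible with a given cube therefore have measure $\lesssim s^n$ locally. By Lemma 3a, two entries $\mu_t$ are large. Finally, (7) at $t=\ell$ gives $|\lambda_{\ell-1}-\mu_\ell|\lesssim s$, which does not involve $A^*$.

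If $|\lambda_{\ell-1}|\ge1/2$, its cube determines the cube of $\mu_\ell$ up to $O(1)$ choices, and $v_\ell$ is within $O(s^2)$ of $\partial\mathbb V$. Together with $\lambda_{\ell-1}$ and one other large $\mu_t$, this gives an expected number of cubes $\lesssim s^2\cdot s\cdot s$.

If $|\lambda_{\ell-1}|<1/2$, its cube is determined by that of $\mu_\ell$ up to $O(1)$ choices, and $w_{\ell-1}$ is within $2s$ of $\partial\mathbb W$. Together with the three large entries, this gives $s\cdot s^3$.

In both cases $\int s\,\mathbb EZ_\ell\,dA^*\lesssim s^{n+5}$ locally, and we conclude as before.

For sharpness, repeat Appendix D.b with $\mu$ a signed coordinate vector such that $-\mu^\top f\ge|f|/\sqrt n$. Both bodies have a facet with normal $\mu$, and every slice of $\mathbb V$ contains a slice of a ball of fixed radius. The three gaps are therefore at most $\epsilon$ with probability $\gtrsim\epsilon\cdot\epsilon\cdot\epsilon^{(n+1)/2}$. ∎

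### F. Proof of Theorem 3

*a) Coverage.* The residuals $r_t(\theta^*)=w_t+v_{t+1}-A^*v_t$ are independent of the inputs. For independent centered vectors with $|X_t|\le b_t$, Pinelis's inequality [21] states that

$$\mathbb P\Big(\Big|\sum_tX_t\Big|>r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_tb_t^2}\Big).$$

Apply it conditionally on the noises to each of the $n+1$ sums in (4), and recall that $\theta^*\in\Theta_T$.

*b) Rate.* We proceed in three steps.

*Step 1: a preliminary bound.* Put $\rho=K_2(\sigma+\omega/T)$. If $\theta^*+\gamma\in\Theta_T$, then $|\hat x_t-x_t|\le2\sigma$, so for all $t<T$,

$$\operatorname{dist}(w_t-\gamma z_t,\mathbb W)\le2\sigma(1+\|A^*\|+\|\gamma\|). \tag{12}$$

Fix a unit matrix $\bar\gamma$. By (11) and Lemma 5, each odd $t$ has conditional probability $\gtrsim\rho$ of producing a unit $\lambda$ with

$$-\lambda^\top\bar\gamma z_t\ge c_1,\qquad g_{\mathbb W}(w_t;\lambda)\le c_1\rho/4.$$

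The left side of (12) is then at least $c_1\|\gamma\|/4$ for all $\|\gamma\|\ge\rho$ whose direction is within $c$ of $\bar\gamma$. This contradicts (12) when $K_2$ is large and $c_0$ is small. By a finite net of directions, $\Theta_T\subseteq\mathbb B_\rho(\theta^*)$ except with probability $Ke^{-cT\rho}\le\alpha/2$.

For $\|\gamma\|\le\rho$, we have $r_t(\theta)=w_t+a_t$, where $a_t=v_{t+1}-Av_t-\gamma z_t$ satisfies $|a_t|\lesssim\rho$. By choosing $K_0$ large, we make all shifts of this order at most $c_2h$, for a small constant $c_2$.

*Step 2: properties of $\psi$.* Let $w$ be distributed as $w_t$, and let $|a|,|a'|\le c_2h$. By the definition of $\mathbb W_h$,

$$|\psi(w+a)|\lesssim h\,\mathbf 1\{\operatorname{dist}(w,\partial\mathbb W)\le Kh\}. \tag{13}$$

We claim that also

$$\mathbb E\big[(\psi(w+a)-\psi(w+a'))^\top(a-a')\big]\gtrsim h|a-a'|^2. \tag{14}$$

Let $D=|\psi|$, the distance to $\mathbb W_h$. Since $\psi$ is firmly nonexpansive, the integrand is at least

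$$|\psi(w+a)-\psi(w+a')|^2\ge(D(w+a)-D(w+a'))^2.$$

Put the origin at the scaling center, take $r_0,R_0$ as in Lemma 5, and let $e=(a-a')/|a-a'|$. With probability $\gtrsim h$, we have $w=(1-\eta)b$, where $0\le\eta\le h/2$ and $b\in\partial\mathbb W$ has direction within $r_0/(4R_0)$ of $e$.

On this event $D(w)\ge hr_0/2$, so $w+a'\notin\mathbb W_h$ if $c_2<r_0/2$. The gradient $\nabla D(w+a')$ is then an outer unit normal of $\mathbb W_h$ at a point within $O(h)$ of $b$. For small $h$, (10) and the convexity of $D$ give $D(w+a)-D(w+a')\ge c|a-a'|$. This proves (14).

*Step 3: concentration.* Let $\zeta_t$ stack $u_t,\dots,u_{t-n}$. Unrolling (1) gives $z_t=H\zeta_t+z_t'$, where $z_t'$ depends only on $x_{t-n}$ and $w_{t-n},\dots,w_{t-1}$. By controllability, $H$ has full row rank. For fixed $\|\gamma\|\le\rho$, put

$$S(\gamma)=\sum_{t=n}^{T-1}\psi(r_t(\theta))\zeta_t^\top,\qquad\xi_t=-\psi(r_t(\theta))^\top\gamma H\zeta_t.$$

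Let $\mathcal F_t$ be generated by the entire measurement noise sequence and by $(u_i,w_i)_{i\le t}$. Given $\mathcal F_{t-n-1}$, the vectors $\zeta_t$, $z_t'$ and $w_t$ are independent. Averaging over $\pm\zeta_t$ and applying (14), and then using (13) and (3), we get

$$\mathbb E[\xi_t\mid\mathcal F_{t-n-1}]\gtrsim h\|\gamma\|^2,\qquad|\xi_t|\lesssim h\|\gamma\|,\qquad\mathbb E[\xi_t^2\mid\mathcal F_{t-n-1}]\lesssim h^3\|\gamma\|^2.$$

By Freedman's inequality [22], a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$, exceeds $\sqrt{2Vx}+bx$ with probability at most $e^{-x}$. Apply this with $x=K\omega$ to each residue class of $t$ modulo $n+1$, and to each point of a $T^{-3}$-net of the ball $\|\gamma\|\le\rho$.

Since $\omega\le Th$ and $|\sum_t\xi_t|\lesssim\|\gamma\|\,\|S(\gamma)\|$, with probability at least $1-\alpha/4$ we have on the net

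$$\|S(\gamma)\|\ge cTh\|\gamma\|-Kh\sqrt{Th\omega}. \tag{15}$$

The map $S$ is $O(T)$-Lipschitz, so (15) extends to the whole ball.

By Chernoff's bound, with probability at least $1-\alpha/4$ only $O(Th)$ of the indicators in (13) are nonzero. Then (4) implies $\|S(\gamma)\|\lesssim h\sqrt{Th\omega}$ on $\hat\Theta_T$. Comparing with (15) gives $\|\gamma\|\lesssim\sqrt{h\omega/T}$, as required.

*c) Lower bound.* Compare the input matrices $B^*$ and $B^*+\Delta$, where $\|\Delta\|=\delta$. We may help the estimator by making $T$ even and revealing $x_t$ at all even times. The data are then equivalent to the inputs, the even-time measurement errors, and the pairs

$$\big(y_{t+1}-A^*x_t-B^*u_t,\ \ x_{t+2}-A^*y_{t+1}-B^*u_{t+1}\big),\qquad t\text{ even}.$$

Given the inputs, these pairs are independent. Under $B^*$ they equal $(w_t+v_{t+1},\,w_{t+1}-A^*v_{t+1})$, which has density

$$f(a,b)=\operatorname{vol}(\mathbb W)^{-2}\,\mathbb P(a-v_0\in\mathbb W,\ b+A^*v_0\in\mathbb W).$$

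Under $B^*+\Delta$ they are shifted by $(\Delta u_t,\Delta u_{t+1})$.

The density $f$ and its support are bounded uniformly in $\sigma$. It is log-concave, because marginals of log-concave functions are log-concave [23].

It is also $O(1/\sigma)$-Lipschitz. Indeed, changing $(a,b)$ by $\eta$ translates the convex sets $a-\mathbb W$ and $(A^*)^{-1}(\mathbb W-b)$ by $O(\eta)$. A convex set and such a translate differ in length $O(\eta)$ on each line parallel to the translation. They therefore differ in volume $O(\sigma^{n-1}\eta)$ inside $\sigma\mathbb V_0$.

Consider a shift $d$ with $|d|\lesssim\delta$. Put $f_1=f(\cdot-d)$ and $\beta=K\delta/\sigma$, so that $|f_1-f|\le\beta$. Pointwise,

$$(\sqrt{f_1}-\sqrt f)^2\le|f_1-f|\min\Big\{1,\frac\beta{\max(f,f_1)}\Big\}\le2\beta\,\big|\log(f_1+\beta)-\log(f+\beta)\big|.$$

On each line parallel to $d$, the function $\log(f+\beta)$ is unimodal, with total variation at most $2\log(1+K/\beta)$. Integrating over these lines gives

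$$\int(\sqrt{f_1}-\sqrt f)^2\lesssim\beta\delta\log(1+K/\beta)\lesssim\frac{\delta^2}\sigma\log\Big(1+\frac\sigma\delta\Big).$$

The squared Hellinger distance is subadditive over independent pairs. For the full data it is therefore

$$\lesssim T\,\frac{\delta^2}{\sigma}\log\Big(1+\frac\sigma\delta\Big).$$

By choosing $c$ small, this is arbitrarily small both for $\delta=c/T$ and for $\delta=c\sqrt{\sigma/(T\log T)}$. In particular, the total variation distance can be made at most $0.3$. Under $B^*$, the estimated set then contains both parameters with probability at least $1-0.1-0.1-0.3=1/2$. Taking the larger of the two values of $\delta$ completes the proof. ∎
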